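# Minimal anticausal order and causal approximation of non-causal systems with random switching modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the output of a non-causal system with random switching modes (NCS-RSM) requires a non-causal model. The system is stationary and mean-square stable, with Gaussian noise, hidden states and hidden i.i.d. modes. If its anticausal part is observable and has invertible state matrices, we find the exact minimal anticausal order among all stable Gaussian switching models with the same output law. These models may have any size and any stationary switching law on finitely or countably many modes. The minimum is the dimension of a subspace generated by Lyapunov residuals. In particular, a causal realization exists if and only if the anticausal modes share a solution of their Lyapunov equations. If both parts satisfy the conditions above, the minimum can be estimated consistently from one trajectory. We also show that $T$ samples can always be imitated in total variation by a causal random-coefficient model of comparable variance and dimension $\mathcal O(\log T)$. This order is optimal in the worst case. For almost every anticausal part of order $n_a$ that has at least two modes and is stable under arbitrary switching, dimension $(\log T)^{n_a/(n_a+1)-o(1)}$ is necessary.

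## 1. Introduction

Models in which part of the state evolves backward in time describe descriptor systems [2] and speculative bubbles [3, 4], among other things. Zhang, Yu and Fabiani [1] combined this structure with random switching. Their NCS-RSM adds the outputs of a causal and an anticausal subsystem, each with its own hidden mode sequence. They fit it to output data by expectation-maximization, taking the two orders as known.

The use of such a model presumes that non-causality is visible in the output. With one mode and Gaussian noise it is not, because the anticausal recursion has an equivalent causal one. With several modes the output is still Gaussian along each mode sequence, so the answer is unclear. Two questions therefore come before parameter estimation. How much of the anticausal state is forced by the output law? How large must a causal model be to explain a record of length $T$?

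### 1.1. Literature review

The equivalence of forward and backward Gaussian models is classical [5, 6, 7]. Non-Gaussian innovations break it for ARMA processes [8], and the multivariate case is studied in [9]. These results concern linear models without hidden switching. The time reversal of a jump linear system is derived in [10], and is in general nonlinear with state-dependent switching. Krabbe [4] converts general mixed state-space models to causal form by reversing the transition kernel, which need not preserve linearity. Neither construction decides whether some other causal switching linear model, possibly much larger, has the same output law.

Minimal stochastic realizations of causal switching systems are characterized in [11, 12], with observed modes. Hidden modes are treated in [13] for causal input-output systems. The identifiability results in [14, 15] concern causal switching systems whose state is observed through a (weakly) injective map. The error bounds in [1] are derived for least squares on the true states and modes, so they do not address what the output alone determines. We know of no earlier answer to either question above.

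### 1.2. Summary of contribution

All results concern stationary, mean-square stable systems with Gaussian noise and i.i.d. modes.

1. For an observable anticausal part with invertible state matrices, we compute the minimal anticausal order over all stable Gaussian realizations with at most countably many modes, and we construct a realization attaining it (Theorem 1). No genericity assumption is made.
2. If the causal part satisfies the same conditions, the minimal causal and anticausal orders have a strongly consistent estimator. It needs no bound on the orders or on the numbers of modes (Theorem 2).
3. A causal random-coefficient model of dimension $\mathcal O(\log T)$ imitates $T$ samples (Theorem 3). Against all such models of comparable variance, we prove a matching lower bound for an explicit system. For almost every anticausal part with at least two modes that is stable under arbitrary switching, we prove the lower bound $(\log T)^\gamma$ for each $\gamma<n_a/(n_a+1)$ (Theorem 4).

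### 1.3. Paper organization

Section 2 defines the models. Section 3 treats exact realizations and Section 4 treats finite records. Section 5 gives examples and Section 6 concludes. The proofs are in Appendix A.

*Notation:* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\mathbb S(V)$ consists of those with range in the subspace $V$. The vector $y(1{:}N)$ stacks $y(1),\dots,y(N)$. Square brackets evaluate a matrix at the active mode, as in $A_a[t]=A_a(s_a(t))$. Total variation distance is denoted by $\mathrm{TV}$. The positive constants $c,\kappa$ may depend on the system and may change from line to line.

## 2. Mathematical formulation

### 2.1. System model description

The NCS-RSM of [1] is

$$
\begin{aligned}
x_c(t)&=A_c(s_c(t))\,x_c(t-1)+v_c(t),\\
x_a(t)&=A_a(s_a(t))\,x_a(t+1)+v_a(t),\\
y(t)&=C_c(s_c(t))\,x_c(t)+C_a(s_a(t))\,x_a(t)+v_m(t),
\end{aligned}\tag{1}
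$$

with $t\in\mathbb Z$, $x_c(t)\in\mathbb R^{n_c}$, $x_a(t)\in\mathbb R^{n_a}$ and $y(t)\in\mathbb R^{n_y}$. Only $y$ is observed.

**Standing Assumption 1.** The sequences $s_c$ and $s_a$ are i.i.d. and mutually independent. They take $m_c$ and $m_a$ values, with positive probabilities $\pi^c_j$ and $\pi^a_l$. Given the modes, all noise vectors are independent and centered Gaussian, with positive definite covariances $\Sigma_c[t]$, $\Sigma_a[t]$ and $\Sigma_m$.

**Standing Assumption 2.** Both parts are mean-square stable. That is, $\sum_j\pi_j^cA_c(j)\otimes A_c(j)$ and $\sum_l\pi_l^aA_a(l)\otimes A_a(l)$ have spectral radius less than one.

Thus, for some $\rho<1$,

$$
\mathbb E\|A_c[k]\cdots A_c[1]\|^2+\mathbb E\|A_a[1]\cdots A_a[k]\|^2\le\kappa\rho^{2k}.\tag{2}
$$

We use the stationary solution of (1), given by the series obtained by iterating each recursion.

**Definition 1.** The anticausal part is *regular* if every $A_a(l)$ is invertible and it is observable, meaning that no nonzero subspace of $\bigcap_l\ker C_a(l)$ is invariant under all $A_a(l)$. Regularity of the causal part is defined in the same way.

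**Remark 1.** Observability costs no generality, since factoring out the unobservable subspace preserves the output and the other assumptions. Invertibility holds for sampled continuous-time dynamics. Regularity is not needed in Section 4.

### 2.2. Problem statement

We compare (1) with two classes of models. The first allows correlated noises and arbitrary stationary switching.

**Definition 2.** Let $\omega$ be a stationary process with finitely or countably many values, and let $e$ be an independent standard Gaussian white noise. Consider

$$
\begin{aligned}
z_c(t)&=F_c(\omega(t))\,z_c(t-1)+G_c(\omega(t))\,e(t),\\
z_a(t)&=F_a(\omega(t))\,z_a(t+1)+G_a(\omega(t))\,e(t),\\
y'(t)&=H_c(\omega(t))\,z_c(t-1)+H_a(\omega(t))\,z_a(t+1)+H_0(\omega(t))\,e(t).
\end{aligned}\tag{3}
$$

This model is *stable* if the following hold almost surely (a.s.):

- the series obtained by iterating the recursions, which define $z_c$ and $z_a$, have finite variance given $\omega$;
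- the noise-free output responses to $z_c(0)$, forward in time, and to $z_a(0)$, backward in time, are square summable.

A stable model is a *switching realization* of $y$ if the processes $y'$ and $y$ have the same law. Its causal and anticausal *orders* are $\dim z_c$ and $\dim z_a$. It is *causal* if $\dim z_a=0$.

The second class is causal, but needs neither Gaussian noise nor discrete modes.

**Definition 3.** A *causal random-coefficient model* of dimension $d$ is

$$
X(t)=F_tX(t-1)+b_t,\qquad y'(t)=H_tX(t-1)+h_t,\qquad t\ge1,\tag{4}
$$

where $X(t)\in\mathbb R^d$ and the tuples $(F_t,b_t,H_t,h_t)$ are i.i.d., integrable and independent of $X(0)$. Let $d(T)$ be the least dimension of such a model with

$$
\mathrm{TV}\big(y(1{:}T),y'(1{:}T)\big)\le\tfrac12,\qquad \max_{t\le T}\mathbb E\|y'(t)\|^2\le2\,\mathbb E\|y(1)\|^2.\tag{5}
$$

**Remark 2.** The class (4) contains bilinear systems driven by i.i.d. noise, and causal systems with any number of i.i.d. modes. It also contains jump Markov linear systems of order $n$ with $m$ modes, with $d=m(n+1)$. To see this, generate the chain $s$ by i.i.d. random maps and stack the vectors $\mathbf 1_{\{s(t)=i\}}(x(t),1)$.

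Our problems are to find the least anticausal order of a switching realization of $y$, and to bound $d(T)$.

## 3. The minimal anticausal order

### 3.1. An exact formula

By Standing Assumption 2, the equation

$$
\bar P=\sum_l\pi^a_l\big(A_a(l)\bar PA_a(l)^\top+\Sigma_a(l)\big)
$$

has a unique solution, and $\bar P\succ0$. Define the *Lyapunov residuals*

$$
R_l=A_a(l)\bar PA_a(l)^\top+\Sigma_a(l)-\bar P.
$$

Let $\mathcal S$ be the smallest subspace that contains the ranges of all $R_l$ and is invariant under all $A_a(l)$. Set

$$
\nu_a=\dim\mathcal S.\tag{6}
$$

One computes $\mathcal S$ by starting from the sum of those ranges and applying $V\mapsto V+\sum_lA_a(l)V$ at most $n_a-1$ times. Define $\nu_c$ in the same way from the causal part.

Given the modes, the covariance $P(t)$ of $x_a(t)$ satisfies

$$
P(t)=A_a[t]P(t+1)A_a[t]^\top+\Sigma_a[t],\qquad\mathbb EP(t)=\bar P.\tag{7}
$$

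In general it depends on all future modes. A window of outputs is therefore an infinite mixture of Gaussian laws, and identifiability of finite mixtures [16] does not apply. Infinite covariance mixtures are not identifiable even in dimension two, since $4\partial_{K_{11}}\partial_{K_{22}}-\partial_{K_{12}}^2$ annihilates $e^{-u^\top Ku/2}$ for every $u$. However, they do determine the mass of certain sets.

Call $K_0+\mathbb S(V)$, with $K_0$ symmetric, a *flat* of *rank* $\dim V$.

**Lemma 1.** *Let $K,K'$ be random positive semidefinite matrices of the same size. If the mixtures of $\mathcal N(0,K)$ and of $\mathcal N(0,K')$ coincide, then $\mathbb P[K\in\mathcal U]=\mathbb P[K'\in\mathcal U]$ for every countable union $\mathcal U$ of flats.*

The next lemma expresses $\nu_a$ in terms of flats.

**Lemma 2.** *We have $P(t)\in\bar P+\mathbb S(\mathcal S)$ a.s. If all $A_a(l)$ are invertible, the law of $P(t)$ gives zero mass to every flat of rank less than $\nu_a$.*

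The direction of time enters through the responses to boundary states. For even $N$, call a subspace of $\mathbb R^{Nn_y}$ *early* if each nonzero vector in it has more than half of its squared norm in the first $N/2$ instants. Define *late* using the last $N/2$ instants. An early and a late subspace intersect only in zero.

Given the modes of (3) on $1,\dots,N$, let $V_c$ and $V_a$ be the spaces of noise-free outputs on this window generated by $z_c(0)$ and $z_a(N+1)$, respectively. For a word $w=(l_1,\dots,l_N)$, let $O_w$ have block rows $C_a(l_t)A_a(l_t)\cdots A_a(l_N)$, $t=1,\dots,N$.

**Lemma 3.** *Let $N\to\infty$ through even values.*

1. *In a stable model (3), $V_c$ is early with probability tending to one.*
2. *If the anticausal part of (1) is regular and $w=s_a(1{:}N)$, then $O_w$ is injective and has late range with probability tending to one.*

These three facts lead to the main result.

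**Theorem 1.** *Under Standing Assumptions 1 and 2, let the anticausal part be regular.*

1. *Every switching realization of $y$ has anticausal order at least $\nu_a$.*
2. *There is a switching realization with mode $(s_c,s_a)$, anticausal order $\nu_a$ and causal order $n_c+n_a-\nu_a$.*

*In particular, $y$ has a causal switching realization if and only if one matrix $P$ satisfies*

$$
P=A_a(l)PA_a(l)^\top+\Sigma_a(l),\qquad l=1,\dots,m_a.\tag{8}
$$

*Symmetrically, if the causal part is regular, the least causal order of a switching realization is $\nu_c$.*

**Remark 3.** Neither invertibility nor countability can simply be dropped. If all $A_a(l)$ vanish and the $\Sigma_a(l)$ differ, then (8) fails, although the anticausal output is i.i.d. If uncountably many modes are allowed, one can include $P(t+1)$ in the mode and reverse the time-varying recursion as in [7].

### 3.2. Estimation from one trajectory

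Consider all systems (1) with $n_y$ outputs and both parts regular, with arbitrary orders and numbers of modes. Fixing these integers and $(\nu_c,\nu_a)$ gives a locally closed set of parameters in a Euclidean space. The whole class is therefore a union of compact sets $B_1,B_2,\dots$, on each of which $(\nu_c,\nu_a)$ is constant.

Enumerate the rational vectors of all window lengths as $u_i\in\mathbb Q^{\ell_in_y}$, $i\ge1$. For a parameter $\theta$, define

$$
\phi_i(\theta)=\mathbb E_\theta\cos\big(u_i^\top y(1{:}\ell_i)\big),\qquad
\hat\phi_{i,T}=\frac1T\sum_{t=0}^{T-\ell_i}\cos\big(u_i^\top y(t+1{:}t+\ell_i)\big),
$$

$$
J_T(\theta)=\sum_{i\ge1}\beta_i\,|\hat\phi_{i,T}-\phi_i(\theta)|,\qquad\beta_i=\frac{2^{-i}}{\ell_i(1+\|u_i\|)}.
$$

Let $(\hat\nu_c,\hat\nu_a)$ be the value of $(\nu_c,\nu_a)$ on the first $B_k$ with $\min_{B_k}J_T\le T^{-1/10}$, and $(0,0)$ if there is none.

**Theorem 2.** *Under Standing Assumptions 1 and 2, let both parts be regular. Then, a.s., $(\hat\nu_c,\hat\nu_a)=(\nu_c,\nu_a)$ for all large $T$.*

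**Remark 4.** The selection rule follows the principle of Dembo and Peres [17]. It applies because, by Theorem 1, systems in the class with different $(\nu_c,\nu_a)$ have different output laws. We make no claim about computational efficiency.

## 4. Causal approximation of finite records

### 4.1. The upper bound

A causal model can generate the anticausal modes and noises several steps ahead and store the partial responses. This gives the following bound.

**Theorem 3.** *Under Standing Assumptions 1 and 2, for each $L\ge1$ there is a model (4) of dimension $n_c+Ln_y(n_a+1)$ such that $\mathbb E\|y'(t)\|^2\le\mathbb E\|y(1)\|^2$ for all $t$, and*

$$
\mathrm{TV}\big(y(1{:}T),y'(1{:}T)\big)\le\kappa\sqrt T\rho^L\qquad\text{for all }T.
$$

*Hence $d(T)=\mathcal O(\log T)$.*

### 4.2. Lower bounds

In (4), the optimal predictors of future outputs span a space of dimension at most $d+1$. This is the predictor-space principle of [18], applied here to nonlinear functions of the past. We turn it into a test.

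Let $\eta_a(t)$ be the first coordinate of $C_a[t]x_a(t)$. For $u=(u_0,\dots,u_{n_a-1})$ and $j\ge1$, put

$$
U_a=\sum_{i=0}^{n_a-1}u_i\eta_a(-i),\qquad g_j(u)=\frac{\mathbb E[\eta_a(j)\sin U_a]}{\mathbb E[\cos U_a]}.\tag{9}
$$

The denominator is positive because $U_a$ is conditionally centered Gaussian.

**Lemma 4.** *Let $T$ be sufficiently large, depending on the system, and let $r<D\le\log^2T$. Suppose that every subspace of $\mathbb R^D$ of codimension at most $r$ contains a unit vector $p$ with*

$$
\max_{\|u\|\le1}\Big|\sum_{j=1}^Dp_jg_j(u)\Big|\ge T^{-1/4}.
$$

*Then $d(T)\ge r-n_c$.*

Recall that the matrices $A_a(l)$ are *stable under arbitrary switching* if their joint spectral radius is less than one.

**Theorem 4.** *Under Standing Assumptions 1 and 2, the following hold for every causal part and every $\Sigma_m$.*

1. *Let $n_y=n_a=1$, $m_a=2$, $A_a(1)=1$, $A_a(2)=0$ and $C_a(l)=\Sigma_a(l)=1$. Then $d(T)=\Theta(\log T)$.*
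2. *Fix $n_y,n_a\ge1$, $m_a\ge2$ and $\pi^a$. For Lebesgue-almost every $(A_a(l),C_a(l),\Sigma_a(l))_l$ that is stable under arbitrary switching, and every $\gamma<n_a/(n_a+1)$,*
$$
(\log T)^\gamma\le d(T)\le\kappa\log T\qquad\text{for all large }T.
$$

For the systems in Theorem 4, no model (4) of finite dimension reproduces the output law exactly, whatever its noise distribution.

## 5. Illustrative examples

### 5.1. Example 1: An anticausal part that cannot be reduced

The anticausal part of Example 1 in [1] has equally likely modes, $\Sigma_a(1)=\Sigma_a(2)=I$, and

$$
A_a(1)=I,\quad A_a(2)=\begin{bmatrix}0.6&0.2\\0.3&0.8\end{bmatrix},\quad C_a(1)=[\,0.2\ \ 0.6\,],\quad C_a(2)=[\,0.3\ \ 0.76\,].
$$

The eigenvalues of $A_a(2)$ are $0.7\pm\sqrt{0.07}\in(0,1)$, and the two output rows are independent. This part is therefore mean-square stable and regular. Since $R_1=I$, we have $\nu_a=2$. Whichever mean-square stable causal part is added, every switching realization needs two anticausal states.

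### 5.2. Example 2: Switching without a direction of time

Take scalar modes $A_a(l)=b_l$, $\Sigma_a(l)=1-b_l^2$ and $C_a(l)=1$, with $0<|b_l|<1$. Then (8) holds with $P=1$. The proof of Theorem 1 shows that the causal system with the same parameters has the same law, however far apart the $b_l$ are.

For an intermediate case, take $A_a(l)=\operatorname{diag}(a_l,b_l)$, $\Sigma_a(l)=\operatorname{diag}(1,1-b_l^2)$ and $C_a(l)=I$, with distinct $a_l\in(0,1)$. Then $\mathcal S$ is the first coordinate axis, so exactly one of the two states can be made causal.

## 6. Conclusion

For a regular anticausal part, the Lyapunov residuals determine how many states must run backward in every switching realization of the output. On records of length $T$, causal random-coefficient models of logarithmic dimension suffice, and in the worst case this order cannot be improved.

Two questions remain open. The first is the exact minimal order when some state matrices are singular. The second is the true growth of $d(T)$ for typical systems, where our bounds leave a gap between the exponents $n_a/(n_a+1)$ and $1$.

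## Appendix A. Technical proofs

We write $n,A_l,C_l,\Sigma_l$ for $n_a,A_a(l),C_a(l),\Sigma_a(l)$. Note that if two flats with subspaces $V,V'$ share a point $K_0$, their intersection is the flat $K_0+\mathbb S(V\cap V')$.

### Proof of Lemma 1

The characteristic function of the mixture at $\tau u$ is $\mathbb Ee^{-\tau^2u^\top Ku/2}$. By uniqueness of Laplace transforms, $u^\top Ku$ and $u^\top K'u$ have the same law for each $u$. The same then holds for $M=K-K_0$ and $M'=K'-K_0$, for any fixed symmetric $K_0$.

Fix $u,v$. For $\delta>0$,

$$
\frac{(u+\delta v)^\top M(u+\delta v)}{2\delta}=\frac{u^\top Mu}{2\delta}+v^\top Mu+\frac\delta2v^\top Mv.
$$

As $\delta\to0$, this tends to $v^\top Mu$ on $\{u^\top Mu=0\}$, and to $\pm\infty$ elsewhere. For continuous, compactly supported $f$, bounded convergence gives

$$
\mathbb E\big[f(v^\top Mu);\,u^\top Mu=0\big]=\mathbb E\big[f(v^\top M'u);\,u^\top M'u=0\big].
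$$

By the Cramér–Wold theorem, the finite measures $\mathbb P[Mu\in\cdot\,,\,u^\top Mu=0]$ and $\mathbb P[M'u\in\cdot\,,\,u^\top M'u=0]$ agree. Evaluating them at $\{0\}$ gives $\mathbb P[Mu=0]=\mathbb P[M'u=0]$.

Integrate this identity over a standard Gaussian vector $u\in V^\perp$. For a fixed symmetric $M$, the set $\{u\in V^\perp:Mu=0\}$ has measure one if $M\in\mathbb S(V)$, and measure zero otherwise. Hence $K$ and $K'$ give the same mass to $K_0+\mathbb S(V)$. Intersections of flats are flats or empty, so inclusion–exclusion covers finite unions. Increasing limits cover countable unions. ∎

### Proof of Lemma 2

By (7),

$$
P(t)-\bar P=A_a[t]\big(P(t+1)-\bar P\big)A_a[t]^\top+R_{s_a(t)}.
$$

Iterating and using (2) expresses $P(t)-\bar P$ as a convergent series with terms in $\mathbb S(\mathcal S)$. This proves the first claim.

For the second, we adapt Furstenberg's maximal-mass argument for stationary measures (see [19]). Let $\mu$ be the law of $P(1)$, and let $f_l(P)=A_lPA_l^\top+\Sigma_l$. Each $f_l$ is a bijection of $\mathbb S^n$, and both it and its inverse preserve flats and their ranks. By (2), a.s.,

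$$
f_{s_a(1)}\circ\cdots\circ f_{s_a(k)}(P_0)\to P(1)\qquad\text{for every }P_0\in\mathbb S^n.\tag{A.1}
$$

Thus every nonempty closed set that all $f_l$ map into itself has $\mu$-measure one.

Let $r$ be the least rank of a flat of positive mass. Distinct flats of rank $r$ have null intersection. Therefore the largest mass of such a flat is attained, and it is attained by a finite family $\mathfrak F$. For $\mathcal E\in\mathfrak F$, the identity

$$
\mu(\mathcal E)=\sum_l\pi_l^a\,\mu(f_l^{-1}\mathcal E)
$$

forces $f_l^{-1}\mathcal E\in\mathfrak F$ for every $l$. So each $f_l$ permutes $\mathfrak F$.

Suppose $\mathfrak F$ has at least two members. The union of their pairwise intersections is closed, invariant and null, and hence empty. The members are then disjoint affine subspaces, so their mutual distances are bounded below by a positive number. Start (A.1) from points in two different members. The two sequences lie in different members at every step, yet have the same limit. This is a contradiction.

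Hence $\mathfrak F$ consists of one invariant flat, which has measure one. It contains the mean $\bar P$, so it equals $\bar P+\mathbb S(W)$ with $\dim W=r$. Invariance gives $A_lW=W$ and $R_l\in\mathbb S(W)$ for all $l$. Thus $\mathcal S\subseteq W$ and $r\ge\nu_a$. ∎

### Proof of Lemma 3

The infinite noise-free responses to $z_c(0)$ a.s. form a finite-dimensional subspace of $\ell^2$. Its unit sphere is compact. So there is an a.s. finite $L$ such that every response has at least two thirds of its squared norm in the first $L$ instants. The space $V_c$ is early whenever $N\ge2L$, which proves part 1.

By (2), the sequences $(C_a[t]A_a[t]\cdots A_a[-1]x)_{t\le-1}$ are a.s. square summable. The same argument and stationarity show that the range of $O_w$ is late with probability tending to one.

It remains to prove injectivity. For $w=(l_1,\dots,l_k)$, put $A_w=A_{l_1}\cdots A_{l_k}$. For a concatenation, $O_{\tilde ww}$ stacks $O_{\tilde w}A_w$ and $O_w$. Hence $\mathcal K=\bigcap_w\ker O_w$ is invariant under each $A_l$, and $A_l\mathcal K=\mathcal K$ by invertibility. Then $C_l\mathcal K=C_lA_l\mathcal K=0$, so $\mathcal K=0$ by observability.

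Choose $w_0$ with $\dim\ker O_{w_0}$ minimal. If this kernel contained some $x\ne0$, there would be a word $\tilde w$ with $O_{\tilde w}A_{w_0}x\ne0$. Then $O_{\tilde ww_0}$ would have a smaller kernel. So $O_{w_0}$ is injective. By invertibility, $O_w$ is injective whenever $w$ contains $w_0$ as a consecutive block. This has probability tending to one. ∎

### Proof of Theorem 1

*Part 1.* Fix a switching realization. By Lemma 3, choose $N$ so that each of the two events in that lemma has probability greater than $1/2$. Let $K$ and $K'$ be the covariances of $y(1{:}N)$ and $y'(1{:}N)$ given the respective complete mode sequences.

The vector $y'(1{:}N)$ is the sum of the responses to $e(1{:}N)$, $z_c(0)$ and $z_a(N+1)$. These are independent given $\omega$. The covariance $K'_\varpi$ of the first response depends only on the word $\varpi=\omega(1{:}N)$. Therefore

$$
K'\in\mathcal E_\varpi:=K'_\varpi+\mathbb S\big(V_c(\varpi)+V_a(\varpi)\big).
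$$

Let $\mathcal U$ be the union of $\mathcal E_\varpi$ over the countably many words for which $V_c(\varpi)$ is early. Lemma 1 gives $\mathbb P[K\in\mathcal U]=\mathbb P[K'\in\mathcal U]>1/2$.

In (1), with $w=s_a(1{:}N)$, we have

$$
K=M+O_wP(N+1)O_w^\top,
$$

where $M$ is a function of $s_c$ and $w$. The matrix $P(N+1)$ has law $\mu$ and is independent of $(M,w)$. With positive probability, $K\in\mathcal U$ and $O_w$ is injective with late range. By countability and Fubini's theorem, we can therefore fix such a word $w$, a word $\varpi$ with early $V_c(\varpi)$, and a matrix $M_0$ such that

$$
\mathcal Q=\{P\in\mathbb S^n:M_0+O_wPO_w^\top\in\mathcal E_\varpi\}
$$

has positive $\mu$-measure.

Take $P_0\in\mathcal Q$. Since $O_w^\top$ is onto, the range of $O_w\Delta O_w^\top$ equals $O_w(\operatorname{range}\Delta)$ for every $\Delta\in\mathbb S^n$. Hence

$$
\mathcal Q=P_0+\mathbb S(W),\qquad W=\{x:O_wx\in V_c(\varpi)+V_a(\varpi)\}.
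$$

Lemma 2 gives $\dim W\ge\nu_a$. The subspace $O_wW$ is late, so it meets $V_c(\varpi)$ only in zero. It therefore embeds in $(V_c(\varpi)+V_a(\varpi))/V_c(\varpi)$, and

$$
\nu_a\le\dim W=\dim O_wW\le\dim V_a(\varpi)\le\dim z_a.
$$

*Part 2.* We apply the Gaussian reversal of [7] to the quotient by $\mathcal S$. Choose coordinates $x_a=(x_1,x_2)$ in which $\bar P=I$ and $\mathcal S=\{x_2=0\}$. Then $\dim x_1=\nu_a$, and we partition

$$
A_a[t]=\begin{bmatrix}A_{11}[t]&A_{12}[t]\\0&A_{22}[t]\end{bmatrix},\qquad C_a[t]=\big[\,C_1[t]\ \ C_2[t]\,\big],\qquad v_a=(v_1,v_2).
$$

All covariances below are conditional on the modes. By Lemma 2, $x_2(t)$ has covariance $I$. The off-diagonal block of each $R_l$ vanishes, so $A_{12}A_{22}^\top+\Sigma_{12}=0$ in every mode. Define

$$
\xi(t)=A_{12}[t]x_2(t+1)+v_1(t),\qquad\zeta(t)=x_2(t+1)-A_{22}[t]^\top x_2(t).
$$

Using $x_2(t)=A_{22}[t]x_2(t+1)+v_2(t)$, we obtain

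$$
\operatorname{Cov}(\xi(t),x_2(t))=A_{12}A_{22}^\top+\Sigma_{12}=0,\qquad
\operatorname{Cov}(\zeta(t),x_2(t))=A_{22}^\top-A_{22}^\top=0.
$$

The pair $(\xi(t),\zeta(t))$ is linear in $(x_2(t+1),v_a(t))$. Its covariance thus depends only on $s_a(t)$, and it is independent of $v_a(t')$ for $t'<t$. Each earlier pair $(\xi(t'),\zeta(t'))$ is linear in $x_2(t),v_a(t'),\dots,v_a(t-1)$. The pairs are therefore uncorrelated across time. Being jointly Gaussian, they are independent.

Consequently, the modes and the sequence $(v_c,\xi,\zeta,v_m)$ have the same joint law as the modes and a sequence $G(s_c(t),s_a(t))e(t)$, for a suitable matrix function $G$. Moreover,

$$
\begin{aligned}
x_2(t+1)&=A_{22}[t]^\top x_2(t)+\zeta(t),\\
x_1(t)&=A_{11}[t]x_1(t+1)+\xi(t),\\
C_a[t]x_a(t)&=C_2[t]x_2(t)+C_1[t]A_{11}[t]x_1(t+1)+C_1[t]\xi(t).
\end{aligned}
$$

Together with the causal part, this has the form (3), with $z_c(t)=(x_c(t),x_2(t+1))$ and $z_a(t)=x_1(t)$. The products $A_{11}[1]\cdots A_{11}[k]$ and $(A_{22}[k]^\top\cdots A_{22}[1]^\top)^\top$ are blocks of $A_a[1]\cdots A_a[k]$. So (2) gives stability, and shows that these states equal the series in Definition 2.

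Finally, $\nu_a=0$ means that $\bar P$ solves (8). Conversely, any solution of (8) solves the averaged equation and so equals $\bar P$. The statement on $\nu_c$ follows by replacing $t$ with $-t$. ∎

### An averaging bound

Let $y^{(k)}(t)$ be obtained from $y(t)$ by dropping the noise terms at distance more than $k$ from $t$. By (2), $\mathbb E\|y(t)-y^{(k)}(t)\|^2\le\kappa\rho^{2k}$.

Let $f_t=f(y(t+1{:}t+\ell))$, and define $f_t^{(k)}$ likewise from $y^{(k)}$. Two variables $f_t^{(k)}$ at lag at least $\ell+2k$ are independent. Bounding the variance of their average gives

$$
\mathbb E\Big|\frac1T\sum_{t=1}^Tf_t-\mathbb Ef_1\Big|\le2\,\mathbb E|f_1-f_1^{(k)}|+\sqrt{\frac{2(\ell+2k)\,\mathbb E|f_1^{(k)}|^2}{T}}.\tag{A.2}
$$

We use this below with $k=\lceil\log^2T\rceil$.

### Proof of Theorem 2

Let $\theta$ be the true parameter. By (A.2), allowing for the boundary terms,

$$
\mathbb E|\hat\phi_{i,T}-\phi_i(\theta)|\le\kappa\,\ell_i(1+\|u_i\|)\,T^{-1/2}\log T.
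$$

Thus $\mathbb EJ_T(\theta)\le\kappa T^{-1/2}\log T$. Markov's inequality and the Borel–Cantelli lemma give, a.s., $J_{m^8}(\theta)\le1/m$ for all large $m$. For $m^8\le T<(m+1)^8$ we have $|\hat\phi_{i,T}-\hat\phi_{i,m^8}|\le\kappa/m$, uniformly in $i$. Hence $J_T(\theta)=\mathcal O(T^{-1/8})$ a.s.

Each $\phi_i$ is continuous in the parameter. Indeed, its analogue for $y^{(k)}$ is a finite mixture of Gaussian characteristic functions, and (2) holds locally uniformly.

Let $B_{k_*}$ be the first set containing a parameter with the true output law. It passes the threshold for all large $T$. On each earlier set, the continuous function $\theta'\mapsto\sum_i\beta_i|\phi_i(\theta')-\phi_i(\theta)|$ is positive, because the $\phi_i$ determine a symmetric stationary law. By compactness it is bounded away from zero there, so these finitely many sets eventually fail the threshold. The rule thus selects $B_{k_*}$, and Theorem 1 shows that its value of $(\nu_c,\nu_a)$ is the true one. ∎

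### Proof of Theorem 3

Put $\tau=t+L$. For $0\le k\le L$, define

$$
\Phi_k(t)=C_a[\tau-k]A_a[\tau-k]\cdots A_a[\tau],
$$

$$
z_k(t)=\sum_{i=\tau-k}^{\tau}C_a[\tau-k]A_a[\tau-k]\cdots A_a[i-1]\,v_a(i),
$$

where empty products equal $I$. Then $\Phi_0(t)=C_a[\tau]A_a[\tau]$ and $z_0(t)=C_a[\tau]v_a(\tau)$. For $k\ge1$,

$$
\Phi_k(t)=\Phi_{k-1}(t-1)A_a[\tau],\qquad z_k(t)=z_{k-1}(t-1)+\Phi_{k-1}(t-1)v_a(\tau).
$$

Let $X(t)$ collect $x_c(t)$ and the entries of $\Phi_k(t),z_k(t)$ for $k<L$. Set $y'(t)=C_c[t]x_c(t)+z_L(t)+v_m(t)$. This is a model (4) of the stated dimension. Its coefficients are functions of the i.i.d. tuples

$$
\big(s_c(t),v_c(t),v_m(t),s_a(t+L),v_a(t+L)\big),\qquad t\ge1,
$$

which are independent of $X(0)$.

The error $\varepsilon(t)=y(t)-y'(t)$ consists of the terms in $v_a(i)$ with $i>t+L$. It is orthogonal to $y'(t)$, which gives the variance bound. By (2), $\mathbb E\|\varepsilon(t)\|^2\le\kappa\rho^{2L}$.

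Condition on everything except $v_m$. The two records are then Gaussian with the same covariance, and their means differ by $\varepsilon(1{:}T)$. Pinsker's and Jensen's inequalities give

$$
\mathrm{TV}\le\tfrac12\Big(\sum_{t=1}^T\mathbb E\big[\varepsilon(t)^\top\Sigma_m^{-1}\varepsilon(t)\big]\Big)^{1/2}\le\kappa\sqrt T\rho^L.\qquad∎
$$

### Proof of Lemma 4

Suppose a model (4) satisfies (5) with $d+1+n_c\le r$. Let $\eta,\eta'$ be the first coordinates of $y,y'$. Put $U(t)=\sum_{i=0}^{n-1}u_i\eta(t-i)$, and define $U'(t)$ likewise.

Let $\mathcal F_t$ be generated by $X(0)$ and the coefficients up to time $t$. Iterating (4) gives

$$
\mathbb E[\eta'(t+j)\mid\mathcal F_t]=k_j^\top(X(t),1),
$$

with vectors $k_j\in\mathbb R^{d+1}$ that do not depend on $t$. Similarly, the first causal output coordinate of (1) at time $j$ has conditional mean $\tilde k_j^\top x_c(0)$ given the causal variables up to time $0$.

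The conditions $\sum_jp_jk_j=0$ and $\sum_jp_j\tilde k_j=0$ define a subspace of codimension at most $r$. Choose a unit vector $p$ in it, and a vector $u$, as in the hypothesis. Let

$$
Z(t)=\sin U(t)\sum_{j=1}^Dp_j\eta(t+j),\qquad n\le t\le T-D,
$$

and let $\bar Z$ be its average. Define $Z'(t)$ and $\bar Z'$ from $y'$ in the same way.

We have $\mathbb E[Z'(t)\mid\mathcal F_t]=0$, and $Z'(t)$ is $\mathcal F_{t+D}$-measurable. So terms at lag at least $D$ are uncorrelated. By (5), $\mathbb EZ'(t)^2\le\kappa D$. Therefore

$$
\mathbb E|\bar Z'|\le\kappa T^{-1/2}\log^2T,
$$

with $\kappa$ independent of the model (4).

For (1), define $g_j^c$ as in (9) from the causal output. The causal output, the anticausal output and the measurement noise are independent and symmetric, and $v_m(j)$ is independent of $U(0)$. Factoring $\mathbb E[\eta(j)e^{\mathrm iU(0)}]$ gives

$$
\mathbb E[\eta(j)\sin U(0)]=\mathbb E[\cos U(0)]\,\big(g_j^c(u)+g_j(u)\big).
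$$

Our choice of $p$ gives $\sum_jp_jg_j^c(u)=0$. Jensen's inequality gives $\mathbb E\cos U(0)\ge e^{-\mathbb EU(0)^2/2}\ge c$. Hence $|\mathbb E\bar Z|\ge cT^{-1/4}$.

Apply (A.2) to $Z$ with $\ell=n+D$. By Cauchy–Schwarz, the truncation error is at most $\kappa\sqrt D\rho^k$, and the second moment is at most $\kappa D$. So $\mathbb E|\bar Z-\mathbb E\bar Z|\le\kappa T^{-1/2}\log^2T$.

The event that the statistic exceeds $\frac c2T^{-1/4}$ in absolute value thus has probability tending to one under (1) and to zero under (4), uniformly over the models considered. This contradicts (5) for large $T$. ∎

### Proof of Theorem 4

The upper bounds follow from Theorem 3. Put $q=\pi_1^a\in(0,1)$. Given the modes, let $Q(u)$ be the variance of $U_a$, and let $K_j(u)$ be its covariance with $\eta_a(j)$. Gaussian integration gives

$$
g_j(u)=\frac{\mathbb E[K_j(u)e^{-Q(u)/2}]}{\mathbb E[e^{-Q(u)/2}]}.\tag{A.3}
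$$

*Part 1.* Let $G$ be the first $t\ge0$ with $s_a(t)=2$, so that $\mathbb P[G=i]=(1-q)q^i$. Then $Q(u)=(G+1)u^2$ and $K_j(u)=(G+1-j)_+u$. Summing the geometric series in (A.3) gives

$$
g_j(u)=\frac{u\,x^j}{1-x},\qquad x=qe^{-u^2/2}.
$$

As $u$ ranges over $[1/2,1]$, the variable $x$ ranges over a fixed nondegenerate interval $\mathcal I$. By Bernstein's growth inequality, a polynomial of degree at most $D$ is bounded on the unit circle by $\kappa^D$ times its maximum on $\mathcal I$. For a unit vector $p$, Parseval's identity shows that $\sum_jp_jx^j$ has maximum modulus at least one on the circle. Hence

$$
\max_{|u|\le1}\Big|\sum_jp_jg_j(u)\Big|\ge\tfrac12\kappa^{-D}.
$$

Apply Lemma 4 with $D=\lfloor c\log T\rfloor$ and $r=D-1$, for small $c$.

*Part 2.* We bound a determinant at one parameter, extend the bound to almost every parameter, and deduce the hypothesis of Lemma 4.

**Step 1: complex parameters.** A family that is stable under arbitrary switching is strictly contractive in some induced norm $\|\cdot\|_*$ on $\mathbb C^n$. This condition is open, so countably many norms cover all such families. Fix one of them.

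Let $\Omega$ be the convex open set of complex parameters $\theta=(A_l,C_l,\Sigma_l)_l$ with $\|A_l\|_*<1$ and $\Sigma_l=\Sigma_l^\top$. The series for $Q$ and $K_j$, written with transposes, are holomorphic on $\Omega$. On compact sets their coefficients in $u$ are bounded uniformly in $j$ and in the mode sequence.

Let $a_1,\dots,a_n$ be reciprocals of distinct primes, small enough that $\|\operatorname{diag}(a)\|_*<1$. Use the linear coordinates $\lambda_m=\sum_iu_ia_m^i$, $m=1,\dots,n$. For $\theta$ in a compact subset of $\Omega$, the functions (A.3) are holomorphic and uniformly bounded on one polydisc about $\lambda=0$. Write

$$
g_j=\sum_{\alpha\in\mathbb N^n}g_{\alpha j}(\theta)\lambda^\alpha.
$$

The coefficients are holomorphic on $\Omega$. On compact sets, Cauchy's estimate gives

$$
|g_{\alpha j}(\theta)|\le\kappa^{|\alpha|+1}.\tag{A.4}
$$

**Step 2: a Vandermonde determinant.** Define $\theta_0\in\Omega$ as follows. All $A_l$ equal $\operatorname{diag}(a)$, all entries of the $C_l$ and of $\Sigma_1$ equal one, and $\Sigma_l=0$ for $l\ne1$. This point serves only for analytic continuation, so its covariances may be singular.

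At $\theta_0$ we have $\eta_a(t)=\sum_{i\ge0}h(i)\xi(t+i)$ with $h(i)=\sum_ma_m^i$. Here the $\xi(t)$ are i.i.d., standard normal with probability $q$ and zero otherwise. By independence,

$$
g_j=\sum_{i\ge0}h(i)\,f\Big(\sum_m\lambda_ma_m^{i+j}\Big),
$$

where

$$
f(z)=\frac{\mathbb E[\xi\sin z\xi]}{\mathbb E[\cos z\xi]}=z\,\psi(z^2/2),\qquad\psi(w)=\frac q{q+(1-q)e^w}.
$$

Write $f(z)=\sum_if_iz^i$ and $a^\alpha=\prod_ma_m^{\alpha_m}$. Then

$$
g_{\alpha j}(\theta_0)=b_\alpha(a^\alpha)^j,\qquad b_\alpha=f_{|\alpha|}\frac{|\alpha|!}{\alpha!}\sum_{i\ge0}h(i)(a^\alpha)^i,\qquad|b_\alpha|\ge|f_{|\alpha|}|.\tag{A.5}
$$

The poles of $\psi$ nearest to the origin are a non-real conjugate pair $w_0,\bar w_0$. They are simple, with residue $-1$. The $i$th Taylor coefficient of $\psi$ is therefore $2\operatorname{Re}w_0^{-i-1}+o(|w_0|^{-i})$. Since $w_0$ is not real, one of any two consecutive coefficients has modulus at least $c|w_0|^{-i}$, for large $i$. So there is $c_0\in(0,1)$ such that any four consecutive large integers include an $i$ with $|f_i|\ge c_0^i$.

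Define

$$
\mathcal A_k=\{\alpha:|\alpha|\le k,\ |f_{|\alpha|}|\ge c_0^{|\alpha|}\},\qquad D=|\mathcal A_k|,\qquad\Gamma_k(\theta)=\big(g_{\alpha j}(\theta)\big)_{\alpha\in\mathcal A_k,\,1\le j\le D}.
$$

For large $k$ we have $ck^n\le D\le\kappa k^n$. By unique factorization, the numbers $a^\alpha$ are reciprocals of distinct integers no larger than $e^{\kappa k}$. They are thus at least $e^{-\kappa k}$, and their mutual distances are at least $e^{-2\kappa k}$. Vandermonde's formula and (A.5) give

$$
|\det\Gamma_k(\theta_0)|\ge e^{-\kappa kD^2}.\tag{A.6}
$$

**Step 3: almost every parameter.** Fix a real $\theta_1\in\Omega$, and put $\theta(z)=\theta_0+z(\theta_1-\theta_0)$. Choose an open ellipse $E\supset[0,1]$ with $\theta(\bar E)\subset\Omega$. The functions

$$
\chi_k(z)=\frac{\log|\det\Gamma_k(\theta(z))|}{kD^2}
$$

are subharmonic on $E$. By (A.4) and (A.6), they satisfy $\chi_k\le\kappa$ on $E$ and $\chi_k(0)\ge-\kappa$. We claim that

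$$
\sup_k\int_0^1|\chi_k(t)|\,dt<\infty.\tag{A.7}
$$

By the Riesz decomposition [20], the nonnegative superharmonic function $\kappa-\chi_k$ is the sum of a nonnegative harmonic function and the Green potential of a positive measure. Both are at most $2\kappa$ at $0$. Harnack's inequality bounds the harmonic part on $[0,1]$.

For the potential, it suffices to show that the Green function satisfies

$$
\int_0^1G_E(t,z)\,dt\le\kappa\,G_E(0,z)\qquad\text{for all }z\in E.
$$

For $z$ in a fixed compact neighborhood of $[0,1]$ in $E$, the integral is bounded and $G_E(0,z)$ is bounded below. For the remaining $z$, this is again Harnack's inequality. So (A.7) holds.

It follows that the series $\sum_ii^{-2}|\chi_{2^i}(t)|$, taken over large $i$, converges for almost every $t\in[0,1]$. For such $t$, the parameter $\theta=\theta(t)$ satisfies

$$
|\det\Gamma_k(\theta)|\ge e^{-kD^2\log^2k}\qquad\text{for all large }k\text{ that are powers of two}.\tag{A.8}
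$$

The real parameters in $\Omega$ that violate (A.8) form a Borel set. This set meets every ray from $\theta_0$ in a null set, so it is null by polar coordinates. Fix a parameter outside it that satisfies the standing assumptions.

**Step 4: from determinants to the test.** Let $\sigma_1\ge\dots\ge\sigma_D$ be the singular values of $\Gamma_k$, and let $r=\lfloor D/2\rfloor$. By (A.4), $\sigma_1\le e^{\kappa k}$. Since $|\det\Gamma_k|\le\sigma_1^r\sigma_{r+1}^{D-r}$, inequality (A.8) gives

$$
\sigma_{r+1}\ge e^{-3kD\log^2k}
$$

for large powers of two $k$. Every subspace of codimension at most $r$ contains a unit vector $p$ with $\|\Gamma_kp\|\ge\sigma_{r+1}$. For this $p$, the function $g=\sum_jp_jg_j$ has a Taylor coefficient of degree at most $k$ and modulus at least $\sigma_{r+1}/\sqrt D$.

The function $g$ is bounded by $\kappa\sqrt D$ on a fixed polydisc. Shrink the polydisc so that its real points satisfy $\|u\|\le1$, and put $\delta=\max_{\|u\|\le1}|g(u)|$. Apply the two-constants theorem [20] in each variable in turn, on a disc slit along a real segment. This gives a fixed $\tau\in(0,1)$ such that $|g|\le\kappa\sqrt D\,\delta^\tau$ on the polydisc of half the radius. Cauchy's estimate now yields $\sigma_{r+1}\le\kappa^{k+1}D\,\delta^\tau$. Hence

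$$
\delta\ge\exp(-\kappa k^{n+1}\log^2k).
$$

Given $\gamma<n/(n+1)$, choose a positive $\gamma'\in(\gamma,n/(n+1))$. Let $k$ be a power of two within a factor two of $(\log T)^{\gamma'/n}$. Then $k^{n+1}\log^2k=o(\log T)$, so $\delta\ge T^{-1/4}$ for large $T$. Also, $D$ has order $(\log T)^{\gamma'}$. Lemma 4 gives

$$
d(T)\ge\lfloor D/2\rfloor-n_c\ge(\log T)^\gamma
$$

for all large $T$. ∎
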